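# A Short Convergence Proof for a Newton-Secant-Type Method for Cone Inclusions in Reflexive Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros, John and Jayaraman stated a semi-local convergence theorem for a Newton-Secant-type method applied to $f(x)+f_1(x)\in C$. Here $C$ is a closed convex cone in a Banach space, $f+f_1$ is continuous on a reflexive Banach space, and the data satisfy generalized continuity conditions controlled by a majorizing sequence. We give a short, self-contained proof of this theorem, with the same majorizing sequence and error estimates. The hypotheses are tested against linear functionals that are non-negative on $C$. One separation argument then shows that each step exists, bounds its length and identifies the limit as a solution. The open mapping and perturbation theorems for convex processes are not needed. The printed statement needs a few corrections, which we list and show to be necessary.

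**2020 Mathematics Subject Classification:** 49J53, 47H04, 65K10.

**Keywords:** Generalized equation; Closed convex cone; Dual cone; Separation; Majorizing sequences.

## 1. Introduction

Let $B_1,B_2$ be real Banach spaces, with $B_1$ reflexive, and let $C\subset B_2$ be a non-empty closed convex cone. This note deals with the generalized equation

$$f(x)+f_1(x)+G(x)\ni 0,\qquad G\equiv -C, \tag{1.1}$$

in which $f:B_1\to B_2$ is Fréchet differentiable and $f_1:B_1\to B_2$ is only continuous. With $F=f+f_1$, the equation reads $F(x)\in C$.

Starting from $x_{-1},x_0$, the Newton-Secant-type method takes for $x_{n+1}$ a point nearest to $x_n$ such that

$$F(x_n)+A(x_{n-1},x_n)(x_{n+1}-x_n)\in C, \tag{1.2}$$

where $A:B_1\times B_1\to\mathcal L(B_1,B_2)$ is given. For $A(x,y)=f'(y)$ and $C=\{0\}$ this is the iteration of Zincenko [15]. The smooth case with a cone goes back to Pshenichnyi [11] and Robinson [12], and has affine invariant treatments in [4, 5, 7]. Non-differentiable terms were admitted in [8, 9]. The theorem considered here is Theorem 4.1 of Argyros, John and Jayaraman [1].

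The shortest proofs of such theorems known to us follow Robinson [12], as does the proof in [1]. In affine invariant form they have four stages (see [4, Lemmas 3, 4, 6, 14 and Proposition 12]).

1. An open mapping theorem shows that the inverse of the initial convex process is normed.
2. Robinson's perturbation theorem [13], usually proved by an infinite successive approximation, transfers surjectivity to the later processes.
3. Rules for composing processes and an auxiliary inclusion bound the step.
4. Weak compactness produces a shortest step.

We show that the weak compactness in the last stage can do the work of all four. It turns solvability of (1.2) into a family of scalar inequalities, and for these the perturbation step is the triangle inequality. The whole proof consists of Lemma 2.2 and the two estimates (4.4) and (4.5). Its only outside ingredients are the Hahn–Banach theorem and weak compactness of balls in $B_1$.

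The duality itself is classical. Lemma 2.2 is a theorem of the alternative in the tradition of Farkas and Fan [3]. Norm duality for convex processes was developed by Borwein [2], and Lewis [6] is a related study of perturbations. For equations in finite dimensions, Polyak and Tremba [10] bound least-norm Newton steps through a lower bound on the adjoint, which they propagate by the triangle inequality. What we add is to apply this idea to each functional $\varphi$ of the dual cone separately, with the weight $\|\varphi A(x_{-1},x_0)\|$. This weight matches the affine invariant hypotheses without loss.

The statement in [1] cannot be taken literally, since its printed hypotheses contradict one another. We prove it with the corrections listed in Remark 4.3. Reflexivity of $B_1$ is assumed in [1, Remark 3.1], and Remark 4.4 shows that the theorem is false without it.

## 2. Mathematical Background

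Open and closed balls are written $U(x,r)$ and $U[x,r]$. The dual cone of $C$ is

$$C^+=\{\varphi\in B_2^*:\ \varphi(c)\ge 0\text{ for all }c\in C\}.$$

For $T\in\mathcal L(B_1,B_2)$ and $\varphi\in B_2^*$, we write $\varphi T$ for the functional $\varphi\circ T\in B_1^*$. The following notation, from [13, 14], serves only to state the hypotheses.

**Definition 2.1.** The convex process associated with $T\in\mathcal L(B_1,B_2)$ is $Pz=Tz-C$. For $w\in B_2$ and $S\in\mathcal L(B_1,B_2)$, set

$$\|P^{-1}w\|=\inf\{\|z\|:\ Tz-w\in C\},\qquad \|P^{-1}S\|=\sup_{\|h\|\le1}\|P^{-1}(Sh)\|,$$

with $\inf\emptyset=+\infty$.

**Lemma 2.2.** *Let $B_1$ be reflexive, $T\in\mathcal L(B_1,B_2)$, $b\in B_2$ and $r\ge0$. The inclusion $b+Td\in C$ has a solution with $\|d\|\le r$ if and only if*

$$-\varphi(b)\le r\|\varphi T\|\qquad\text{for all }\varphi\in C^+. \tag{2.1}$$

*If the inclusion has a solution, it has one of least norm.*

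**Proof.** If $d$ is such a solution, then $-\varphi(b)\le\varphi(Td)\le r\|\varphi T\|$.

If there is no such solution, the weakly compact convex set $K=b+T(U[0,r])$ misses the weakly closed convex set $C$. By the Hahn–Banach theorem, some $\varphi\in B_2^*$ satisfies

$$\varphi(b)+r\|\varphi T\|=\sup_K\varphi<\inf_C\varphi .$$

Since $C$ is a cone, the infimum is $0$. Hence $\varphi\in C^+$ and (2.1) fails.

Finally, the numbers $r\ge0$ satisfying (2.1) form a closed set, which has a least element if it is non-empty. ∎

## 3. Algorithm

Fix $\Omega\subset B_1$ and $x_{-1},x_0\in\Omega$, and write $A_n=A(x_{n-1},x_n)$.

**Algorithm.** For $n=0,1,2,\ldots$, let $x_{n+1}$ be any solution of

$$\text{minimize }\{\|x-x_n\|:\ F(x_n)+A_n(x-x_n)\in C\}. \tag{3.1}$$

From now on $P$ denotes the process $Pz=A_0z-C$.

**Remark 3.1.** By Lemma 2.2, problem (3.1) is solvable whenever it is feasible. The same lemma, with $T=A_0$ and $b=-w$, gives for $r\ge0$

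$$\|P^{-1}w\|\le r\iff \varphi(w)\le r\|\varphi A_0\|\ \text{ for all }\varphi\in C^+. \tag{3.2}$$

## 4. Convergence

Put $s_{-1}=0$ and $s_0=\|x_0-x_{-1}\|$. The conditions are numbered as in [1].

**(H₁)** $P$ maps $B_1$ onto $B_2$.

**(H₂)** A continuous function $v_0:[0,\infty)^2\to\mathbb R$, non-decreasing in each variable, satisfies

$$\|P^{-1}(A(x,y)-A_0)\|\le v_0(\|x-x_{-1}\|,\|y-x_0\|)\qquad(x,y\in\Omega).$$

**(H₃)** The equation $v_0(s_0+t,t)=1$ has a least positive root $\rho$, and $\rho>s_0$. Put $\Omega_0=\Omega\cap U(x_0,\rho-s_0)$.

**(H₄)** A continuous function $v:[0,\rho-s_0)\times[0,\rho)\to\mathbb R$, non-decreasing in each variable, satisfies

$$\|P^{-1}(F(x)-F(y)+A(z,x)(y-x))\|\le v(\|x-z\|,\|y-x\|)$$

for all $x,y,z\in\Omega_0$ for which the right side is defined.

**(H₅)** The iterate $x_1$, which exists by (H₁) and Remark 3.1, satisfies $\|x_1-x_0\|\le s_1-s_0$ for some $s_1\le\rho-s_0$.

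**(H₆)** The recursion

$$s_{n+1}=s_n+\frac{v(s_{n-1}-s_{n-2},\,s_n-s_{n-1})}{1-q_n},\qquad q_n=v_0(s_{n-1}+s_0,\,s_n), \tag{4.1}$$

is defined for all $n\ge1$, with $q_n<1$ and $s_n\le\rho$.

Taking $(x,y)=(x_{-1},x_0)$ in (H₂) and $x=y=z=x_0$ in (H₄) shows that $v_0,v\ge0$. Thus $\{s_n\}$ is non-decreasing and has a limit $s_*\le\rho$.

**(H₇)** $U[x_0,s_*-s_0]\subset\Omega$.

These conditions place $x_{-1}$ and every ball $U[x_0,s_n-s_0]$ in $\Omega_0$. Indeed, $s_0<\rho-s_0$ because $s_2$ is defined. Also $s_n<\rho$, because $s_n=\rho$ would force $s_{n+1}=\rho$ and $q_{n+1}=1$.

**Theorem 4.1.** *Let $B_1$ be reflexive, and let (H₁)–(H₇) hold. Then (3.1) is solvable at every step. For every choice of minimizers, $\{x_n\}$ converges to a solution $x_*\in U[x_0,s_*-s_0]$ of (1.1), and*

$$\|x_*-x_n\|\le s_*-s_n,\qquad n=0,1,2,\ldots \tag{4.2}$$

*Moreover, $\|x_n-x_0\|\le s_n-s_0$ for $n\ge0$. In particular, $x_n$ lies in the open ball $U(x_0,s_*-s_0)$ unless $s_n=s_*$, in which case $x_n=x_*$.*

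**Proof.** We show by induction that $x_k$ exists and

$$\|x_k-x_{k-1}\|\le s_k-s_{k-1}. \tag{4.3}$$

This holds for $k=0,1$ by the definition of $s_0$ and (H₅). Suppose it holds for $0\le k\le n$, where $n\ge1$. Then $\|x_k-x_j\|\le s_k-s_j$ for $-1\le j\le k\le n$, so $x_{-1},\ldots,x_n\in\Omega_0$.

Let $\varphi\in C^+$. By (H₂) and (3.2), applied to $w=(A_n-A_0)h$ with $\|h\|\le1$, we have $\|\varphi A_n-\varphi A_0\|\le q_n\|\varphi A_0\|$. Hence

$$(1-q_n)\|\varphi A_0\|\le\|\varphi A_n\|. \tag{4.4}$$

The previous step gave $F(x_{n-1})+A_{n-1}(x_n-x_{n-1})\in C$, so $\varphi$ is non-negative at this vector. Using (H₄) at $(z,x,y)=(x_{n-2},x_{n-1},x_n)$ together with (3.2), then (4.1), and then (4.4), we obtain

$$\begin{aligned}
-\varphi(F(x_n))&\le\varphi\big(F(x_{n-1})-F(x_n)+A_{n-1}(x_n-x_{n-1})\big)\\
&\le v(s_{n-1}-s_{n-2},\,s_n-s_{n-1})\,\|\varphi A_0\|\\
&=(s_{n+1}-s_n)(1-q_n)\|\varphi A_0\|\\
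&\le(s_{n+1}-s_n)\|\varphi A_n\|.
\end{aligned} \tag{4.5}$$

By Lemma 2.2, problem (3.1) is solvable and its minimum is at most $s_{n+1}-s_n$. This completes the induction.

By (4.3), $\|x_m-x_n\|\le s_m-s_n$ for $m\ge n$. So $\{x_n\}$ converges to some $x_*$, and all the stated distance bounds follow. The third line of (4.5) tends to $0$ as $n\to\infty$, so $\varphi(F(x_*))\ge0$ for all $\varphi\in C^+$. Lemma 2.2 with $r=0$ gives $F(x_*)\in C$. ∎

**Remark 4.2.** The proof uses neither the differentiability of $f$ nor the continuity of $v_0$ and $v$. It also avoids the limiting inequality $v_0(s_*+s_0,s_*)<1$, which is invoked in [1, (4.5)] and can fail (see Application 5.1).

**Remark 4.3 (the printed statement).** Some differences from [1] are notational. We write $G\equiv-C$, as the algorithm there requires, and $\Omega$ for the set called $D$. We start (4.1) at $n=1$, omit an unused constant $\rho_0$, and require (H₄) only on $\Omega_0$.

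The remaining differences are the four corrections below. In the examples, $B_1=B_2=\Omega=\mathbb R$ and $C=\{0\}$.

(a) Condition (H₃) is printed with $\rho\le s_0$. Together with $s_0\le s_1\le\rho-s_0$, this contradicts $\rho>0$.

(b) Condition (H₅) is printed with $\|x_1-x_0\|\le s_1$, although the proof in [1] uses the bound $s_1-s_0$. Take $F(x)=x-1$, $A\equiv1$, $x_{-1}=-1$, $x_0=0$, $v\equiv0$ and $v_0(s,t)=t/10$. The printed condition allows $s_1=s_0=1$. Then $s_*=s_0$, and (4.2) fails for $n=0$.

(c) The iterates are said to remain in the open ball without exception. In example (b) with $s_1=2$, all of (H₁)–(H₇) hold, and $x_1=x_*$ lies on the boundary.

(d) Condition (H₄) is printed with $A(x,z)$ and $v(\|y-x\|,\|z-x\|)$. Both pairs of arguments must be transposed to agree with (3.1) and (4.1).

For the order in $v$, let $g(t)=\min\{1,\max\{0,t-1\}\}$, and take

$$F(x)=x-2,\quad A(x,y)=1+g(|x-y|),\quad x_{-1}=-2,\quad x_0=0,\quad s_1=3,$$

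with $v_0(s,t)=\max\{1/2,t/10\}$ and $v(s,t)=s\,g(t)/2$. The printed inequality holds, and (4.1) gives $s_*=s_1$. Yet $x_1=1$ is not a solution.

For the order in $A$, let $\varepsilon>0$ be small, and take

$$F(x)=\tfrac12(x^2-1)-1.1\varepsilon,\quad A(x,y)=x,\quad x_{-1}=1.1,\quad x_0=1,\quad s_1=s_0+\varepsilon,$$

with $v_0(s,t)=s/1.1$ and $v(s,t)=t^2/2.2$. Then (H₄) holds with $A(x,z)$ in place of $A(z,x)$, and $s_*-s_1=O(\varepsilon^2)$. Yet the distance from $x_1=1+\varepsilon$ to the nearest solution is $\varepsilon/10+O(\varepsilon^2)$.

**Remark 4.4 (reflexivity).** Let $B_1=\Omega=\ell^1$, $B_2=\mathbb R$ and $C=\{0\}$. Consider the functionals $a=(1,1,\ldots)$ and $b=(1-2^{-k-1})_{k\ge1}$. We have $\|a-b\|=1/4$, and $b$ does not attain its norm $1$. Take

$$F(x)=b(x)-1,\qquad A(x,y)=a+\min\{1,\|y\|\}(b-a),\qquad x_{-1}=x_0=0.$$

The first step is solvable, and (H₁)–(H₇) hold with $v_0(s,t)=\max\{1/4,t/10\}$, $v(s,t)=t/4$, $s_1=1$ and $s_*=3/2$. Every choice of $x_1$ has norm $1$, so $A_1=b$ and $F(x_1)\neq0$. The second minimization problem therefore has no solution.

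## 5. Specializations and Applications

The equivalence (3.2) also shortens the verification of (H₄). In the Lipschitz case it replaces the lemma on integrals under a convex process (see [4, Lemma 5]) by the scalar Taylor formula. The resulting statement is of the type found in [7, 8, 12].

**Application 5.1.** Let $B_1$ be reflexive, $A(x,y)=f'(y)$ and $x_{-1}=x_0$, and assume (H₁). Let $L,\eta>0$ and $0\le M<1$ satisfy

$$\|x_1-x_0\|\le\eta,\qquad 2L\eta\le(1-M)^2,$$

and let $t_*$ be the smaller root of $p(t)=\frac L2t^2-(1-M)t+\eta$. Suppose that, for $x,y\in\Omega=U[x_0,t_*]$,

$$\|P^{-1}(f'(x)-f'(y))\|\le L\|x-y\|,\qquad \|P^{-1}(f_1(x)-f_1(y))\|\le M\|x-y\|.$$

Then Theorem 4.1 applies with

$$v_0(s,t)=Lt,\quad v(s,t)=\tfrac L2t^2+Mt,\quad \rho=1/L,\quad s_1=\eta,\quad s_*=t_*.$$

Conditions (H₂) and (H₃) are immediate. For $\varphi\in C^+$, (3.2) shows that the derivative of the scalar function $\varphi\circ f$ is Lipschitz on $\Omega$ with constant $L\|\varphi A_0\|$. Taylor's formula and the bound on $f_1$ give

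$$\varphi\big(F(x)-F(y)+f'(x)(y-x)\big)\le\Big(\tfrac L2\|y-x\|^2+M\|y-x\|\Big)\|\varphi A_0\|,$$

which is (H₄) by (3.2).

Next, with $\delta=s_n-s_{n-1}$,

$$p(s_n)=p(s_{n-1})-(1-Ls_{n-1})\delta+\tfrac L2\delta^2+M\delta .$$

By induction, (4.1) therefore becomes

$$s_0=0,\qquad s_{n+1}=s_n+\frac{p(s_n)}{1-Ls_n}.$$

We have $t_*\le(1-M)/L\le\rho$. For $0\le t<t_*$, strict convexity gives

$$0<p(t)<-p'(t)(t_*-t)\le(1-Lt)(t_*-t).$$

Hence $\{s_n\}$ increases within $[0,t_*)$ and $p(s_n)\to0$, so $s_*=t_*$. This proves (H₅)–(H₇). The critical case $M=0$, $2L\eta=1$ is included, although there $v_0(s_*+s_0,s_*)=1$.

## References

[1] I. K. Argyros, J. A. John and J. Jayaraman, Non differentiable inexact Newton-Secant-type method for generalized equations, Advances and Applications in Mathematical Sciences 23(7) (2024), 641-652.

[2] J. M. Borwein, Norm duality for convex processes and applications, Journal of Optimization Theory and Applications 48 (1986), 53-64.

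[3] K. Fan, On systems of linear inequalities, in Linear Inequalities and Related Systems, Annals of Mathematics Studies 38, Princeton University Press (1956), 99-156.

[4] O. P. Ferreira, A robust semi-local convergence analysis of Newton's method for cone inclusion problems in Banach spaces under affine invariant majorant condition, arXiv:1403.2462 (2014).

[5] O. P. Ferreira and G. N. Silva, Inexact Newton's method to nonlinear functions with values in a cone, arXiv:1510.01947 (2015).

[6] A. S. Lewis, Ill-conditioned convex processes and conic linear systems, Mathematics of Operations Research 24(4) (1999), 829-834.

[7] C. Li and K. F. Ng, Convergence analysis of the Gauss-Newton method for convex inclusion and convex-composite optimization problems, Journal of Mathematical Analysis and Applications 389 (2012), 469-485.

[8] A. Pietrus, Non differentiable perturbed Newton's method for functions with values in a cone, Investigación Operacional 35(1) (2014).

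[9] A. Pietrus and C. Jean-Alexis, Newton-secant method for functions with values in a cone, Serdica Mathematical Journal 39(3-4) (2013), 271-286.

[10] B. Polyak and A. Tremba, Solving underdetermined nonlinear equations by Newton-like method, arXiv:1703.07810 (2017); later titled New versions of Newton method: step-size choice, convergence domain and under-determined equations.

[11] B. N. Pshenichnyi, Newton's method for the solution of systems of equalities and inequalities, Mathematical Notes 8(5) (1970), 827-830.

[12] S. M. Robinson, Extension of Newton's method to nonlinear functions with values in a cone, Numerische Mathematik 19(4) (1972), 341-347.

[13] S. M. Robinson, Normed convex processes, Transactions of the American Mathematical Society 174 (1972), 127-140.

[14] R. T. Rockafellar, Monotone Processes of Convex and Concave Type, Memoirs of the American Mathematical Society 77 (1967).

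[15] A. Zincenko, Some approximate methods of solving equations with nondifferentiable operators (Ukrainian), Dopovidi Akad. Nauk Ukrain. RSR (1963).
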